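# The Computational Power of Weekly Rest Compensation in Regulation 561

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stopwatch automata are more powerful than the European transport Regulation 561 requires. Under two precise readings, in both of which every reduced weekly rest must be compensated, we show that the regulation itself simulates every bounded one-counter automaton once time is measured finely enough. Under these readings, legality is NC¹-hard when time is measured in minutes. Legality under the weekly rest rules is NP-complete for activity-change lists whose time resolution is given in binary. Under both readings, and under a more lenient third one, legality is not expressible in linear temporal logic.

## 1 Model-checking a fixed law

Regulation 561 [12] lets a truck driver shorten a weekly rest from 45 hours to as little as 24. The missing time becomes a debt, to be paid in one piece within three weeks. The driver may take the payment out of a later weekly rest, and this creates a new debt. A tachograph records when the driver rested, but not which rest paid which debt. To judge a recording, one has to search for a lawful way of doing the accounts.

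Müller and Joosten [11] propose *stopwatch automata* as a general purpose formalism for such laws, with Regulation 561 as the test case. These automata are nondeterministic, accept all regular languages, and are expensive to evaluate. The same authors warn against formalisms that are much richer than actual laws need. So we turn their question around:

> *Automata can express Regulation 561. Which automata can Regulation 561 express?*

### 1.1 Computational problems for a fixed law

The *resolution* $m$ is the number of time units per hour. Following [11], we write durations like $45h$, meaning $45m$ time units. The official resolution is $m=60$. We never change a duration prescribed by the law.

A *recording* is a word over $\Sigma=\{d,r,w\}$ (driving, rest, other work) with one letter per time unit. It consists of whole calendar weeks of $168h$, numbered from 0. Its *activity-change list* gives, for each week, the successive activities and their durations in binary.

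**Model-checking.** For fixed $m$ we study the language of legal recordings. For variable $m$ we study:

> **Legal**
> *Input:* $m$ in binary and the activity-change list of a recording $u$.
> *Problem:* is $u$ legal?

**Repeated rosters.** Duty rosters are often periodic, which suggests a second problem:

> **Roster**
> *Input:* $m,n$ in binary and activity-change lists of recordings $u,v,z$.
> *Problem:* is $uv^nz$ legal?

### 1.2 Contribution and outline

We show that two debts, passed on from rest to rest, behave like the tip of a carpenter's ruler being folded into a case. We then show that folding rulers can simulate automata.

Section 2 reviews earlier work and states the results. Section 3 defines legality. Section 4 translates rulers into recordings, and Section 5 translates automata into rulers. Section 6 discusses the results and proves a lower bound for automata that detect violations.

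## 2 Regulation 561 and earlier lower bounds

### 2.1 Regulation 561 and temporal logic

Jespersen et al. [10, Sections 2.7 and 2.8] show that the regulation is non-local in two ways. The choice of the week in which a rest is counted can propagate arbitrarily far, and so can a single debt. We use both mechanisms. The new ingredient is a second debt that travels alongside the first.

De Almeida Borges et al. [2, 3] express the weekly rest rules in existential monadic second-order logic. They prove that a formula of linear temporal logic (LTL) for Article 8.6 would have to be very complex, and leave open whether one exists. For the three readings defined below, none does.

### 2.2 Regulation 561 and stopwatch automata

A stopwatch automaton $\mathbb A$ has a finite set $Q$ of states and finitely many bounded stopwatches. Its *bound* $B_{\mathbb A}$ is the number of assignments of values to the stopwatches. We need only one fact: $\mathbb A$ is equivalent to a nondeterministic finite automaton with $|Q|\cdot B_{\mathbb A}$ states, one of them initial [11, Section 5.1].

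The model-checker of [11] takes time $O(\|\mathbb A\|^2\cdot B_{\mathbb A}\cdot|u|)$ on a word $u$. For Regulation 561, the estimate in [11, Section 6.2] contains a factor of degree 13 in $m$, about $6\cdot10^{39}$ for minutes. That paper also proves a parameterized lower bound, but for automata built for the purpose. Like other hardness results on compliance, such as [6], it takes the rules as part of the input. We know of no earlier computational hardness result for judging a given recording by Regulation 561 itself.

### 2.3 The power of compensation: summary

The regulation is ambiguous, so Section 3 defines three readings of its weekly rest rules.

- The *literal* reading requires every reduced weekly rest to be compensated.
- The *two-debt* reading adds three restrictions taken from the design of the automaton in [11].
- The *lenient* reading allows extra reduced rests that create no debt.

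A *rendering* of a reading is any language that enforces the reading and accepts certain harmless recordings (Definition 6). This notion makes our lower bounds independent of the finer points of the articles on driving times and daily rests.

Write $[k]=\{0,\dots,k-1\}$. A *counter automaton* has states $[k]$, counter values $[b]$, a set of final states, and transitions $(i,\sigma,e,j)$ with $\sigma$ a letter and $|e|<b$. Numbers are written in binary. Such a transition reads $\sigma$ and leads from configuration $(i,x)$ to $(j,x+e)$, provided $x+e\in[b]$. A word is accepted if it can lead from $(0,0)$ to $(f,0)$ for some final $f$. For $b=1$ these are nondeterministic finite automata.

**Theorem 1.** *Let $L$ be a rendering of the literal or the two-debt reading at resolution $m$. Let $\mathbb C$ be a counter automaton with $8k(k+1)(3b-2)\le5m$. There are recordings $u,z$ and equally long recordings $v_\sigma$, one for each letter, such that for all words $\sigma_1\cdots\sigma_n$,*
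$$\mathbb C\text{ accepts }\sigma_1\cdots\sigma_n\iff u\,v_{\sigma_1}\cdots v_{\sigma_n}\,z\in L.$$
*Their activity-change lists are computable in polynomial time from $\mathbb C$ and $m$ in binary.*

In particular, every law given by a stopwatch automaton can be translated into Regulation 561 letter by letter, at some resolution. Minutes suffice for five states, and this has strong consequences.

**Theorem 2.** *Let $m=60$.*

1. *No rendering of any of the three readings is definable in LTL, even if each position is labeled with its time within the week.*
2. *Every rendering of the literal or the two-debt reading is NC¹-hard under AC⁰ reductions, and NC¹-complete if it is regular. It is not definable in first-order logic with arbitrary numerical predicates.*

**Theorem 3.** *Under the literal and the two-debt reading, **Legal** is NP-complete and **Roster** is PSPACE-complete. Assuming the Strong Exponential Time Hypothesis (SETH), **Legal** is not decidable in time $m^{1-\varepsilon}s^{O(1)}$ for any $\varepsilon>0$, where $s$ is the input length. The lower bounds also hold for every family of renderings of either reading, one for each $m$.*

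**Theorem 4.** *Let $m$ be even and $L$ a rendering of the literal or the two-debt reading. If a stopwatch automaton $\mathbb A$ with states $Q$ accepts, among recordings, exactly those outside $L$, then $|Q|\cdot B_{\mathbb A}\ge2^{5m/4-1}$.*

## 3 Weekly rests

Informally, a recording is legal if its resting time can be divided into rests and compensations in a way that satisfies the law. We call such a division an account. We follow the text adopted in 2006.

### 3.1 Accounts

A *pause* is a maximal interval of letters $r$.

**Definition 5.** An *account* of a recording is a family of disjoint intervals inside pauses. Each is declared a *daily rest* (of length at least $9h$), a *weekly rest* (at least $24h$), or a *compensation*.

Each weekly rest is *counted* in one week that it meets (Article 8.9). It is *regular* if it lasts at least $45h$. If it lasts $45h-a$ with $a>0$, it is *reduced* and creates a *debt* of size $a$. Each compensation *pays* a different debt. It must come after the rest that created the debt and be at least as long as the debt.

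The account is *valid in the literal reading* if it satisfies the following conditions (Articles 8.6 and 8.7).

- **(W1)** Every interval of the recording longer than $144h$ meets a weekly rest.
- **(W2)** In any two consecutive weeks, at least two weekly rests are counted, and at least one of them is regular.
- **(W3)** The debt of a rest counted in week $i$ is paid by the end of week $i+3$, if the recording contains that week.
- **(W4)** A pause that contains a compensation also contains a daily or weekly rest.

A recording is *legal* in a reading if it has an account valid in that reading. Note that no debt exceeds $21h$.

### 3.2 Two variations

A debt is *open* from the end of its rest until the end of its compensation. The *two-debt reading* adds three conditions to (W1)–(W4).

- **(S1)** No two successive weekly rests are both reduced.
- **(S2)** Every compensation directly follows a daily or weekly rest.
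- **(S3)** At most two debts are open at any time.

In [11, Section 4.2] these correspond to the bit $b_{rw}$, the transitions into the compensation states, and the two debt registers. We work with the conditions and make no claim about the transition table as printed there. For example, that table lets $x_{\mathit{day}}$ run during a compensation, which blocks all further daily rests after a compensation of more than $15h$.

The *lenient reading* is the literal one, except that a weekly rest may be left uncounted. It then serves for (W1), does not serve for (W2), and creates no debt.

### 3.3 The remaining articles

Call a recording *idle* if it contains no driving, every stretch of work lasts at most $2h$, and every pause lasts at least $11h$. Call an account *plain* if:

- every pause is covered by its intervals, at most one of which is a compensation;
- every week has a weekly rest counted in it;
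- every debt is paid;
- between successive weekly rests at most one daily rest is shorter than $11h$, and none is before the first or after the last weekly rest.

An idle recording with a plain account satisfies Articles 6 and 7 on driving and working times. It also satisfies Articles 8.1–8.4, understanding that for Article 8.2 a compensation prolongs the rest to which it is attached.

**Definition 6.** A *rendering* of a reading is a language $L\subseteq\Sigma^*$ such that every recording in $L$ is legal in that reading, and $L$ contains every idle recording with a plain account valid in that reading.

In particular, the set of all legal recordings is a rendering.

## 4 Recordings that fold rulers

Fix $N\in\mathbb N$. A *ruler* is a word $\rho=p_1\cdots p_n$ over $\{0,\dots,N\}$, whose letters are called *links*. A *folding* of $\rho$ from $x_0$ to $x_n$ is a sequence
$$x_0,\dots,x_n\in\{0,\dots,N\}\qquad\text{with}\qquad x_i=x_{i-1}\pm p_i.$$
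Let $F_N$ be the set of rulers that have a folding from 0. Apart from the fixed starting point, this is the ruler folding problem of Hopcroft, Joseph and Whitesides [9], who proved it NP-complete.

In this section $N=5h$. We represent position $x$ by two debts, $21h-x$ and $16h+x$. Suppose the driver must pass them on through two pauses, one longer by $p$ and one shorter by $p$ than would leave a debt unchanged. Choosing which debt goes where changes $x$ to $x\pm p$. The limit of $21h$ on each debt keeps $x$ between 0 and $5h$.

**Proposition 7.** *For the literal and for the two-debt reading there are recordings $\alpha,\omega$ and equally long recordings $\gamma(p)$, $0\le p\le N$, such that for every rendering $L$ and every ruler,*
$$p_1\cdots p_n\in F_N\iff\alpha\,\gamma(p_1)\cdots\gamma(p_n)\,\omega\in L.$$
*Their activity-change lists have $O(1)$ entries and are computable in polynomial time from $m$ and $p$ in binary.*

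The two cases are proved in Sections 4.2 and 4.3. We write $\gamma(\rho)$ for $\gamma(p_1)\cdots\gamma(p_n)$.

### 4.1 Timetables

We specify a block of weeks by listing its *long* pauses. Every remaining gap will last at least $13h$. We fill it with a word
$$w^{h}r^{s_1}w^{h}\cdots r^{s_j}w^{h},\qquad s_1=\dots=s_{j-1}=11h,\quad 11h\le s_j<23h.$$
The pauses in this word are *short*. Concatenations of such blocks are idle. Whenever we construct an account, each short pause is one daily rest.

Two observations apply to every valid account.

- A short pause contains no weekly rest. By (W4), it pays no debt of $14h$ or more.
- Call a long pause *forced* if the interval from the end of the preceding long pause (or the start of the recording) to the start of the next long pause exceeds $144h$. By (W1), a forced pause contains a weekly rest.

Long pauses mostly play one of two roles. *Carriers* pass debts on. *Spacers* last exactly $45h$ and supply the regular rests.

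### 4.2 The literal reading

Let $T(\ell,\ell')$ be the two-week block with a spacer starting at hour 50, and carriers of lengths $\ell$ and $\ell'$ starting at hours 168 and 250. The spacer lies in the first week and both carriers in the second. Put
$$\alpha=T(24h,29h),\qquad\gamma(p)=T(46h+p,46h-p)\,T(44h,44h),\qquad\omega=T(66h,66h).$$

**From a folding to an account.** Let $0=x_0,\dots,x_n$ be a folding. Every spacer is a regular rest. The carriers of $\alpha$ are reduced rests, with debts $21h-x_0$ and $16h+x_0$.

Each carrier of $\gamma(p_i)$ consists of a weekly rest followed by the exact payment of one debt $a$ from the preceding two-week block. If its length is $\ell$, it creates the debt $a+45h-\ell$. If $x_i=x_{i-1}+p_i$, pay $21h-x_{i-1}$ in the carrier of length $46h+p_i$, and otherwise pay it in the carrier of length $46h-p_i$. The other debt goes to the other carrier. The new debts are $20h-x_i$ and $15h+x_i$. The carriers of length $44h$ raise them to $21h-x_i$ and $16h+x_i$. All these debts lie in $[15h,21h]$, so the rests have admissible lengths.

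Each carrier of $\omega$ is a regular rest followed by a compensation of $21h$. Every long pause begins with a weekly rest, and successive ones start at most $136h$ apart. This gives (W1). Conditions (W2)–(W4) and plainness are immediate.

**From an account to a folding.** Fix a valid account of $\alpha\gamma(\rho)\omega$. All long pauses before $\omega$ are forced: for the three pauses of a block, the relevant intervals last at least $168h$, $155h$ and $167h$.

The week of each spacer is adjacent to a week whose carriers are both shorter than $45h$. By (W2), every spacer is therefore a regular rest and pays nothing.

*Claim.* Suppose the carriers of a two-week block create debts $a,b$ with $a+b\ge35h$ and pay neither of them. Suppose the next block is $T(\ell,\ell')\ne\omega$. Then, after possibly exchanging $a$ and $b$, its carriers create debts
$$a'\ge a+45h-\ell,\qquad b'\ge b+45h-\ell',$$
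and pay neither $a'$ nor $b'$.

Indeed, $a,b\ge14h$ because debts are at most $21h$. So short pauses cannot pay them, and by (W3) both are paid in the carriers of $T(\ell,\ell')$. Each of these carriers lasts at most $51h$ and contains a weekly rest. Since $24h+35h>51h$, each pays exactly one of $a,b$. At most $37h$ remain in each, so its weekly rest is reduced, with a debt as stated.

If $a'$ or $b'$ were also paid in these carriers, that payment and its rest would together take at least $45h$. The carriers would then last at least $45h+24h+35h$ in total, whereas $\ell+\ell'\le92h$. This proves the claim.

We now construct a folding $0=x_0,\dots,x_i$ by induction. The invariant is that the last two carriers of $\alpha\gamma(p_1\cdots p_i)$ create debts of at least $21h-x_i$ and $16h+x_i$, in some order, and pay neither. It holds for $i=0$, since the carriers of $\alpha$ have at most $5h$ to spare.

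Apply the claim to the first half of $\gamma(p_{i+1})$. We get debts of at least $20h-x_{i+1}$ and $15h+x_{i+1}$, for some $x_{i+1}=x_i\pm p_{i+1}$. Their sum is at least $35h$, so the claim applies to the second half. It gives debts of at least $21h-x_{i+1}$ and $16h+x_{i+1}$. Both are at most $21h$, so $0\le x_{i+1}\le5h$. ∎

### 4.3 The two-debt reading

Now an old debt must be paid before a new one is created, and reduced rests must be separated by regular ones.

Let $U(\ell_0,\ell_1,\ell_2,\ell_3)$ be the five-week block that has, for $j=0,1,2,3$, a carrier of length $\ell_j$ starting at hour $204j$ and a spacer starting at hour $204j+106$. Put
$$\begin{aligned}
\alpha&=U(45h,\,45h,\,24h,\,29h),\\
\gamma(p)&=U(54h,\,54h,\,54h-p,\,54h+p),\\
\omega&=U(66h,\,66h,\,45h,\,45h).
\end{aligned}$$
In each block, carrier $j$ lies inside week $j$. We group the carriers into *pairs* $(0,1)$ and $(2,3)$. A debt created in one pair falls due before the pair after the next one begins.

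**From a folding to an account.** All long pauses of length $45h$ are regular rests. The spacers of a block are counted in its weeks 0, 1, 3 and 4. The last pair of $\alpha$ consists of reduced rests with debts $21h$ and $16h$.

A carrier of $\gamma(p_i)$ consists of a daily rest of $9h$, then the exact payment of a debt $a$, then a weekly rest. If its length is $\ell$, it creates the debt $a+54h-\ell$.

The debts from carriers 2 and 3 are paid in carriers 0 and 1 of the next block, respectively. This is three weeks later, and in a block $\gamma(p_i)$ it leaves their sizes unchanged. The debts from carriers 0 and 1 may be paid in carriers 2 and 3 in either order. We choose the order that produces $21h-x_i$ and $16h+x_i$. The first two carriers of $\omega$ are regular rests followed by compensations of $21h$.

No interval free of weekly rests exceeds $107h$, which gives (W1). The other conditions and plainness hold by construction.

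**From an account to a folding.** Fix a valid account. Every long pause before $\omega$, except the very first, is forced. The relevant interval lasts at least $159h$ for a carrier and at least $145h$ for a spacer. We use two facts about these pauses.

(a) *If the only weekly rest in a carrier is reduced, then the following spacer pays nothing.* By (S1), that spacer is filled by a regular rest.

(b) *Suppose such a pause $Z$ begins with two open debts, both at least $16h$, and pays one of them. Let $a$ be the one paid first. Then $Z$ is a carrier and pays nothing else. Its only weekly rest is reduced, with a debt of at least $a+54h-|Z|$.*

To see (b), consider the rest directly before the payment of $a$, which exists by (S2). It is not reduced, by (S3). It is not regular, since $45h+16h>59h\ge|Z|$. So it is a daily rest. As $Z$ also contains a weekly rest, $|Z|\ge9h+16h+24h=49h$. Hence $Z$ is a carrier, with at most $10h$ to spare. Its weekly rest is therefore unique and reduced, with a debt of at least $a+54h-|Z|\ge11h$. Neither this debt nor the other open one fits into $10h$.

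Call a pair *good* if each of its carriers contains exactly one weekly rest, both rests are reduced, both debts are open at the end of the pair, and the debts sum to at least $37h$. Each debt is then at least $16h$. The last pair of $\alpha$ is good, by (a) and because its carriers have at most $5h$ to spare. Its debts are at least $21h$ and $16h$.

Take a good pair with debts $a,b$, and suppose the next pair $P,P'$ lies before $\omega$. Then $|P|\le54h$ and $|P|+|P'|=108h$.

By (W3) and (b), the first pause that pays $a$ or $b$ is $P$ or $P'$. If it were $P'$, then by (a) and (b) the other debt would miss its deadline. So $P$ pays one of them, say $a$, and creates a debt $a'\ge a+54h-|P|\ge16h$. By (a), $P'$ begins with $a'$ and $b$ open.

The spacer after $P'$ pays nothing. If $P'$ pays something, this follows from (b) and (a). If not, it follows from (b) applied to the spacer. Hence $P'$ pays $b$ and creates a debt $b'\ge b+54h-|P'|$. Since $a'+b'\ge a+b$, the pair $P,P'$ is good.

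Thus $\gamma(p)$ turns lower bounds $21h-x$ and $16h+x$ on the two debts into $21h-x'$ and $16h+x'$, for some $x'=x\pm p$. As before, $0\le x'\le5h$. This completes the proof of Proposition 7. ∎

### 4.4 The lenient reading

We cannot fold rulers under the lenient reading. Still, two debts can travel together even when there is exactly one weekly rest per week.

**Proposition 8.** *There are recordings $u,v,z$ such that, for every rendering $L$ of the literal or the lenient reading, $uv^nz\in L$ if and only if $n$ is odd.*

*Proof.* Let $V(\ell)$ be the two-week block with a spacer starting at hour 0 and a carrier of length $\ell$ *ending* at hour 195. Put $u=V(27h)V(31h)$ and $v=V(45h)$. Let $z$ be the two-week block with a spacer at hour 0, a *test pause* of $23h$ at hour 100, and a pause of $63h$ at hour 168. Number the carriers of $uv^n$ as $0,\dots,n+1$. Carrier $i$ lies within weeks $2i$ and $2i+1$.

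Suppose $n$ is odd. Let the spacers be regular rests, and let carriers 0 and 1 be reduced rests with debts $18h$ and $14h$. For $i\ge2$, carrier $i$ begins with the exact payment of the debt of carrier $i-2$. This payment is complete by the end of week $2i$. The remainder of the carrier is a reduced rest with a debt of the same size. The rest in carrier $i$ is always counted in week $2i+1$.

The debt of carrier $n$ is $14h$, and we pay it in the test pause after a daily rest of $9h$. The debt of carrier $n+1$ is paid in the last long pause after a regular rest. This account is plain and valid in both readings.

Conversely, fix an account that is valid in the lenient reading. No spacer or carrier holds two weekly rests. Only the spacer of $z$ can supply a rest counted in week $2n+4$. So by (W2), carrier $n+1$ holds a rest counted in week $2n+3$. Then only a spacer is left for week $2n+2$. Continuing backwards, each carrier $i$ holds a rest counted in week $2i+1$.

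We show by induction that this rest has a debt $a_i$, with $a_i\ge18h$ for even $i$ and $a_i\ge14h$ for odd $i$, and that carrier $i$ pays $a_{i-2}$ if $i\ge2$. This is clear for $i=0,1$. Assume it up to $i+1$, where $i\le n$.

The debt $a_i$ is due at the end of week $2i+4$. By (W2), the spacers of weeks $2i+2$ and $2i+4$ are regular rests. Carriers 0 and 1 have no room for a payment of $14h$, and no carrier has room for two such payments. So carriers $i$ and $i+1$ do not pay $a_i$.

If $i<n$, only carrier $i+2$ remains, and paying $a_i$ there gives $a_{i+2}\ge a_i$. If $i=n$, only the test pause remains. Then $a_n\le14h$ by (W4), so $n$ is odd. ∎

## 5 Theory of ruler folding

### 5.1 Expressivity

A ruler has no control states, and every link offers the same two moves at every position. We recover control by using the ends of the case to discard unwanted moves.

For $c,c'<N/2$, let $\mathrm{mv}(c,c')$ be the ruler with the two links $N-c$ and $N-c'$.

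**Lemma 9.** *Let $x<N/2$. Then $\mathrm{mv}(c,c')$ folds from $x$ to $y$ if and only if $x\le c$ and $y=x+c'-c\ge0$.*

*Proof.* Since $x+c<N$, the first link must go up, to $N-(c-x)$. This is allowed exactly when $x\le c$. Since $(c-x)+c'<N$, the second link must go down, to $c'-(c-x)$. ∎

**Proposition 10.** *Let $\mathbb C$ be a counter automaton with $8k(k+1)(3b-2)\le N$. One can compute in polynomial time equally long rulers $\rho_\sigma$ and a ruler $\tau$ such that $\mathbb C$ accepts $\sigma_1\cdots\sigma_n$ if and only if $\rho_{\sigma_1}\cdots\rho_{\sigma_n}\tau\in F_N$.*

*Proof.* Put $B=3b-2$, $D=kB$ and $W=(k+1)D$, so that $4W\le N/2$. We represent a number $x\in[W]$ by the position $2x$. For $c,t\in[W]$ we have three operations.

| Operation | Possible results from $x$ | Ruler |
|---|---|---|
| $\mathrm{down}(c)$ | $x-c$, if $x\ge c$ | $\mathrm{mv}(2W,2W-2c)$ |
| $\mathrm{keep}(c)$ | $x$, if $x\ge c$ | $\mathrm{mv}(2W,2W-2c)\ \mathrm{mv}(2W-2c,2W)$ |
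| $\mathrm{copy}(c,t)$ | those of $x$ and $x+c$ that are $\le t$ | $\mathrm{mv}(2W,2W+c)\ \ c\ \ \mathrm{mv}(2t,2t)$ |

In the last row, $2x$ is first moved to $2x+c$, and the single link $c$ then leads to $2x$ or $2x+2c$. Every position at which an $\mathrm{mv}$ starts is below $4W$. So by Lemma 9 the table lists all foldings.

Code the configuration $(i,x)$ by the number $iD+x$, and put $o_j=jB+b-1$. The ruler $\rho_\sigma$ has two phases.

*Phase 1 chooses a transition.* It runs through rounds $i=0,\dots,k-1$. Round $i$ applies
$$\mathrm{copy}\big((k-i)D+o_j+e,\ W-1\big)$$
for each transition $(i,\sigma,e,j)$, and then applies $\mathrm{keep}((i+1)D)$. After the last round, apply $\mathrm{down}(kD)$.

Since $o_j+e\ge0$, every shift in round $i$ is at least $(k-i)D$. A number that is at least $(i+1)D$ therefore survives round $i$ and cannot move in it. So the code of $(i,x)$ reaches round $i$ unchanged. There it must move, or else it fails the keep. It moves to $kD+o_j+x+e$ for some transition $(i,\sigma,e,j)$. Any such transition may be chosen, because
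$$jB\le o_j+x+e<(j+1)B.\tag{1}$$
The number is now at least $kD$, so it survives the remaining copies and keeps without moving. The possible results of the phase are thus the numbers $o_j+x+e$.

*Phase 2 checks the counter and restores the coding.* It runs through rounds $j=0,\dots,k-1$. Round $j$ applies $\mathrm{keep}(o_j)$ and then
$$\mathrm{copy}\big((j+1)D-o_j,\ (j+1)D+b-1\big).$$
After the last round, apply $\mathrm{down}(D)$.

A number can move in round $j$ exactly if it lies in $o_j+[b]$, which is a subset of $[jB,(j+1)B)$. By (1), the number $o_j+x+e$ reaches round $j$ unchanged and can move in no other round. If it does not move, it stays below $D$ and fails a keep or the final down. It can move exactly if $x+e\in[b]$. It then becomes $(j+1)D+x+e$, survives the later rounds unchanged, and ends as $jD+x+e$.

Hence $\rho_\sigma$ leads from the code of a configuration exactly to the codes of its $\sigma$-successors. The initial configuration has code 0. Pad the rulers to equal length with links 0. Finally, build $\tau$ like the ruler of a new letter $\#$ with transitions $(f,\#,0,0)$ for all final $f$, and append $\mathrm{copy}(0,0)$. ∎

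*Proof of Theorem 1.* Combine Propositions 7 and 10 for $N=5m$. Take $u=\alpha$, $v_\sigma=\gamma(\rho_\sigma)$ and $z=\gamma(\tau)\omega$. ∎

### 5.2 Definability

We use four standard facts; see [13] for the last three.

- LTL-definable languages are definable in first-order logic with order.
- For such a language and any words $u,v,z$, membership of $uv^nz$ is eventually constant in $n$.
- First-order logic with arbitrary numerical predicates defines only languages in nonuniform AC⁰.
- Regular languages are in NC¹.

*Proof of Theorem 2.* Since $8\cdot5\cdot6\le5\cdot60$, Theorem 1 applies to all finite automata with at most five states.

For (1), we have recordings $u,v,z$ with $uv^nz\in L$ exactly for odd $n$. They come from Proposition 8 or, for the two-debt reading, from Theorem 1 applied to an automaton with two states. They consist of whole weeks, so labeling positions with their time within the week preserves the form $uv^nz$. The first two facts now exclude an LTL definition.

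For (2), consider the five-state automaton that reads permutations of $[5]$ and accepts if their product fixes 0. By Barrington's theorem [4], every NC¹ language has a polynomial-length projection to sequences of such permutations, with product the identity on members and a 5-cycle on non-members. So this automaton has an NC¹-hard language. The $v_\sigma$ are equally long, so Theorem 1 gives an AC⁰ reduction from that language to $L$. Parity reduces to $L$ in the same way, and parity is not in AC⁰ [8]. The last two facts finish the proof. ∎

### 5.3 Model-checking

*Proof of Theorem 3.* Rests last at least $9h$, and there is at most one compensation per weekly rest. So the number of intervals in an account is linear in the number of weeks. Guessing the account, with endpoints in binary, puts **Legal** in NP.

For **Roster**, guess the account from left to right. It suffices to store the current time, the end of the last weekly rest, the open debts with their deadlines, and a bounded amount of data about the current pause and recent weeks. Only $O(1)$ debts are open, since each stems from a rest of at least $24h$ within the last five weeks. So **Roster** is in NPSPACE, which equals PSPACE.

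For NP-hardness, take a Subset Sum instance with target $T$ and numbers $s_1,\dots,s_n\le T$. Use a counter automaton with one letter $\sigma$, states $0,\dots,n+1$, and $b=T+1$. From state $i-1$ to state $i\le n$ it adds 0 or $s_i$. From $n$ to the final state $n+1$ it subtracts $T$. It accepts $\sigma^{n+1}$ exactly if the instance has a solution. Theorem 1 yields an equivalent instance of **Legal** with $m=O(n^2T)$ and length polynomial in $n$ and $\log T$.

An algorithm with running time $m^{1-\varepsilon}s^{O(1)}$, where we may assume $\varepsilon<1$, would thus solve Subset Sum in time $T^{1-\varepsilon/2}n^{O(1)}$. This contradicts [1]: under SETH, for every $\varepsilon'>0$ there is $\delta>0$ such that Subset Sum is not solvable in time $O(T^{1-\varepsilon'}2^{\delta n})$.

Fearnley and Jurdziński [7] prove that it is PSPACE-complete to decide whether a bounded one-counter automaton, with numbers in binary, reaches a given configuration $(q,c)$ from its initial one. As they note, their guards can be replaced by adding and subtracting constants. Label all transitions by $\sigma$. Add a new final state, entered from $q$ by subtracting $c$, with a loop that adds 0. The resulting automaton has $kb$ configurations, and it accepts $\sigma^{kb}$ exactly if $(q,c)$ is reachable. By Theorem 1 this is equivalent to $u\,v_\sigma^{kb}\,z\in L$, an instance of **Roster**. ∎

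## 6 Discussion and a lower bound

### 6.1 Summary

**Expressivity.** Under the literal and the two-debt reading, stopwatch automata are not too expressive for Regulation 561: as the resolution varies, all their languages reappear inside it. In [11], LTL is rejected mainly because its formulas are too long. By Theorem 2, no formula works at all. This extends to metric temporal logic over discrete time, whose modalities unfold into LTL.

**Naturality.** Our recordings are artificial, but the durations in the law are the official ones. Every construction uses pauses that contain both a compensation and a reduced weekly rest. Forbidding such pauses would defeat these constructions. We have not proved that it would make the law easy to check.

**Tractability.** Under the same two readings, a model-checker for activity-change lists cannot run in time polynomial in its input length unless P = NP. So some dependence on the numerical size of the constants, as in [11], comes from the law itself. This does not make checking at the official resolution infeasible, nor does it show that the exponent 13 is needed. Whether **Legal** is NP-hard under the lenient reading remains open.

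### 6.2 A lower bound for detecting violations

The design in [11] accepts legal recordings with a fixed number of states and stopwatches, and bounds of order $m$. An inspector might want a similar automaton for the illegal recordings. Theorem 4 rules this out. If the number of states and the stopwatch bounds are polynomial in $m$, then $\Omega(m/\log m)$ stopwatches are needed.

*Proof of Theorem 4.* Let $N=5m$ and $M=N/2$. The reflection $x\mapsto N-x$ preserves foldings, so we identify $x$ with $N-x$ and name each class by its smaller member. Let $R(\rho)$ be the set of classes to which $\rho$ folds from 0.

We first show that every set $S$ of even numbers below $M$ with $0\in S$ is of the form $R(\rho)$. We use induction on $|S|$. For $S=\{0\}$ take the empty ruler. Otherwise let $g$ be the least positive element of $S$ and $y$ its largest element. The set
$$S'=\{y-s: s\in S,\ s>0\}$$
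is smaller, contains 0, and has maximum $y-g$. Say $S'=R(\rho')$.

Put $p=M-g/2$, and extend $\rho'$ by $\mathrm{mv}(y-g,p)$ and the link $p$. The $\mathrm{mv}$ sends $y-s$ to $p+g-s$. From there the link can go down only if $s=g$, and then it reaches 0. Going up, it reaches $N-s$, whose class is $s$. So the extended ruler yields exactly $S$.

Let $E$ be the set of positive even numbers below $M$, so $|E|\ge5m/4-1$. For $S\subseteq E$, take a ruler that yields $S\cup\{0\}$ and append $\mathrm{mv}(M-1,M-2)$. The resulting ruler $\rho_S$ satisfies $R(\rho_S)=\{s-1:s\in S\}$.

Foldings can be reversed, and the link $N$ can be folded only from class 0. Hence, writing $\overline{\rho}$ for $\rho$ read backwards, we have for all $S,T\subseteq E$:
$$\rho_S\,\overline{\rho_T}\,N\in F_N\iff S\cap T\ne\emptyset.$$
Put $u_S=\alpha\gamma(\rho_S)$ and $z_T=\gamma(\overline{\rho_T}\,N)\omega$. By Proposition 7, $u_Sz_T\notin L$ exactly if $S$ and $T$ are disjoint.

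We finish with the fooling set argument [5]. Take a finite automaton that accepts, among recordings, exactly those outside $L$. For each $S\subseteq E$, fix an accepting run on $u_Sz_{E\setminus S}$, and let $q_S$ be its state after $u_S$. If $q_S=q_T$, then the automaton accepts both $u_Sz_{E\setminus T}$ and $u_Tz_{E\setminus S}$, which forces $S=T$. So it has at least $2^{|E|}$ states. Apply this to the finite automaton with $|Q|\cdot B_{\mathbb A}$ states that is equivalent to $\mathbb A$. ∎
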